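# Crowdsourcing Regression under Second-Moment Assumptions: Minimax Rates for Every Accuracy Profile

Claude

*Autonomous unpublished manuscript*

## Abstract

When regression experts differ in accuracy, one would like to combine them better than their mean or median does. Tenzer et al. (2022) proposed to learn the combination from unlabeled data, assuming only second-moment conditions on the experts' deviations from the optimal regressor. We determine how much can be guaranteed in their basic model, where the deviations are pairwise uncorrelated and their tails are unrestricted. For every list of expert accuracies, known up to order, we find the minimax excess risk over all procedures up to absolute constants. It is an explicit function of the spectrum of the deviations' covariance, capped at the variance bound on the response. Below that cap it is attained by a Winsorized mean tuned to the list. The minimax risk is exactly the same for every finite number of unlabeled samples, although it can be far above the risk attainable from the population covariance. We also find the exact price of robustness. For example, once the variance bound is large enough, tolerating one arbitrarily poor expert quadruples the best worst-case risk on equally accurate experts.

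## 1 INTRODUCTION

In crowdsourcing and related applications, real-valued predictions of $m$ experts must be merged without labeled data. The mean and the median are *pointwise* rules: they use only the $m$ predictions at the instance of interest. Tenzer et al. (2022) observed that both are in general sub-optimal for experts of unequal accuracy. Their method, U-PCR, instead learns a weight vector from the experts' covariance on $n$ unlabeled samples. An attractive feature of their framework is that it needs no parametric model. In its basic version, the experts' deviations from the optimal regressor are pairwise uncorrelated.

This raises two questions. How accurate is the *best* pointwise rule for a given collection of accuracies? And how much more can be guaranteed from $n$ unlabeled samples? We answer both for uncorrelated deviations with no tail assumptions.

Let $S$ be the covariance matrix of the deviations, and let $\lambda_k>0$ solve $\mathrm{Tr}\,S(S+\lambda_k I)^{-1}=k-\frac12$. Our main result, Theorem 1 in Section 4, is that the minimax excess risk has the order of

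$$\min_{1\le k\le\lceil m/2\rceil}\frac{k^2\lambda_k}{m^2},$$

capped at the known bound on the variance of the response. This holds with absolute constants for all $m\ge2$, all finite $n$ and all accuracies. The upper bound comes from Winsorizing the predictions at their $k$-th smallest and $k$-th largest values. The main technical contribution is the lower bound. For arbitrary prescribed accuracies, we construct uncorrelated experts whose predictions are, with constant probability, equally well explained by two well-separated responses.

That $n$ plays no role is a worst-case statement. It is caused by rare instances with large errors, and does not contradict consistency of covariance-based estimates on a fixed distribution. It shows that a uniform guarantee of better order, for U-PCR or any successor, requires further assumptions.

Theorem 2 shows that a single procedure cannot in general be optimal for all accuracies, and gives the exact cost of tolerating $j$ poor experts. Section 5 contains examples, and all proofs are in Appendix A.

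## 2 PROBLEM SETUP

We follow the notation of Tenzer et al. (2022). Let $g(x)=\mathbb E[Y\mid X=x]$ and write each expert as $f_i=g+h_i$. The response and the experts have mean zero. Set

$$g_2=\mathbb E[g(X)^2],\qquad a_i=\mathbb E[h_i(X)Y],\qquad S_{ij}=\mathbb E[h_i(X)h_j(X)].$$

Thus $S_{ii}$ is the amount by which the mean squared error (MSE) of expert $i$ exceeds that of $g$.

An *accuracy profile* is a vector $s$ with $s_1\ge\dots\ge s_m>0$, where $m\ge2$. For $0<V<\infty$, let $\mathcal P(s,V)$ be the class of problems with $\mathrm{Var}(Y)\le V$ and

$$S=\mathrm{diag}(s_{\pi(1)},\dots,s_{\pi(m)})\quad\text{for some permutation }\pi. \tag{1}$$

Only the joint law of $(g,h)\in\mathbb R^{m+1}$ will matter. Every centered law with finite second moments arises from a regression problem, by taking $X=(g,h)$ and $Y=g$.

A procedure $\hat g$ is a measurable function of the $m\times n$ matrix of predictions at i.i.d. instances $x_1,\dots,x_n$. Its task is to predict the response at $x_1$. This also covers prediction at a new instance, with the other $n-1$ columns serving as unlabeled training data. Its MSE exceeds that of $g$ by $\mathcal E(\hat g,P)=\mathbb E[(\hat g-g(x_1))^2]$. We study

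$$R_n(s,V)=\inf_{\hat g}\ \sup_{P\in\mathcal P(s,V)}\mathcal E(\hat g,P).$$

The procedure may depend on $s$ and $V$, but it is not told which expert has which accuracy. The case $n=1$ corresponds to pointwise rules.

For a nonnegative vector $v$, let $T_j(v)$ be the sum of its entries after deleting the $j$ largest, and write $T_j=T_j(s)$. We use $\preceq$ for the semidefinite order and $\asymp$ for equality up to absolute constants.

Two benchmarks are useful. The ensemble mean has excess risk $T_0/m^2$. If $m\ge3$ and the population covariance is known, the equations $\mathbb E[(f_i-f_j)^2]=S_{ii}+S_{jj}$ determine $S$. Inverse-variance weighting then has excess risk

$$\tau(s)=\Big(\sum_i 1/s_i\Big)^{-1}.$$

## 3 PREVIOUS WORK

### 3.1 Unsupervised Ensemble Regression

Recovering error variances from pairwise differences goes back at least to Gray and Allan (1974). Under Eq. (1) and with $g_2$ known, Dror et al. (2017) estimate the experts' covariances with the response at rate $O_P(n^{-1/2})$, for a fixed distribution. Tenzer et al. (2022) extend identifiability to fewer than $(m-1)/2$ correlated pairs. Neither work gives a uniform risk bound or a minimax lower bound.

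### 3.2 Heterogeneous and Robust Mean Estimation

For $n=1$, our problem is to estimate a common mean from one observation per source. This has been studied mostly for independent errors that are Gaussian or at least symmetric (Chierichetti et al., 2014; Pensia et al., 2019; Devroye et al., 2020; Compton and Valiant, 2024; Han et al., 2026). Yuan and Liang (2020) drop symmetry. They bound the error of iterative trimming, with high probability, by a multiple of the $\lceil4m/5\rceil$-th smallest standard deviation.

The closest bounds come from robust aggregation. For trimming under adversarial contamination, see Lugosi and Mendelson (2021). Allouah et al. (2023) consider rules whose squared distance from the average of any $m-j$ inputs is at most $\kappa$ times the empirical variance of those inputs. They prove that $\kappa\ge j/(m-2j)$ is necessary, and that the trimmed mean achieves $\kappa=O(j/m)$ for $j\le m/4$. In our model this gives excess risk $O((j+1)T_j/m^2)$.

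Our upper bound is never of larger order, and Section 5 shows that it can be smaller by a factor of order $m$. Lower bounds in that literature allow some inputs to be arbitrary, whereas every expert here must respect its own variance and be uncorrelated with all the others. To our knowledge, matching bounds for general profiles were not known.

## 4 THE MINIMAX RISK

Let $q=\lceil m/2\rceil$ and consider the effective dimension of $S$,

$$N(\lambda)=\sum_{i=1}^m\frac{s_i}{s_i+\lambda}.$$

It decreases continuously from $m$ to $0$, so $N(\lambda_k)=k-\frac12$ has a unique positive solution for $1\le k\le q$. Define

$$\Phi(s)=\min_{1\le k\le q}\frac{k^2\lambda_k}{m^2}. \tag{2}$$

Both $\lambda_k$ and $\Phi$ scale linearly with $s$. The inequalities $is_i/(s_i+\lambda)\le N(\lambda)\le j+T_j/\lambda$ give

$$\lambda_{2j+1}\le\frac{2T_j}{2j+1}\quad(2j+1\le q),\qquad\qquad \lambda_k\ge\frac{i\,s_i}{2k-1}\quad(i\ge2k-1). \tag{3}$$

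**Theorem 1.** *There is an absolute constant $c>0$ such that for all $m\ge2$, $n\ge1$, $V>0$ and every profile $s$,*

$$c\min\{V,\Phi(s)\}\ \le\ R_n(s,V)=R_1(s,V)\ \le\ \min\{V,72\,\Phi(s)\}.$$

*The lower bound remains valid over the subclass with $Y=g(X)$, $g_2=V$ and $a=0$.*

In this subclass the response is perfectly learnable, and the two quantities that U-PCR estimates, $g_2$ and $a$, are known. Taking $V$ large also meets the requirement $\|S\|\ll g_2m$ of Tenzer et al. (2022). The proof gives $c=4\cdot10^{-6}$; we have not optimized the constants.

### 4.1 Winsorized Means

For $1\le k\le q$, clip each prediction to the interval between the $k$-th smallest and the $k$-th largest prediction. Let $W_k$ be the average of the clipped values. Then $W_1$ is the mean and $W_q$ is the median.

**Lemma 1.** *If $S\preceq\mathrm{diag}(s)$ after some relabeling of the experts, then*

$$\mathbb E[(W_k-g)^2]\le72\,k^2\lambda_k/m^2 .$$

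The lemma also covers sparse correlations. If each deviation is correlated with at most $\Delta$ others, Gershgorin's theorem for the correlation matrix gives $S\preceq(\Delta+1)\,\mathrm{diag}(S)$. The bound then grows by at most a factor $\Delta+1$. For bounded $\Delta$, this larger class therefore has the same minimax order.

### 4.2 Ambiguous Predictions

Call $z\in\mathbb R^m$ *ambiguous* if $\mathbf 1-z$ is a permutation of $z$. If the experts predict $z$ and their identities are unknown, the responses $0$ and $1$ cannot be told apart. The next lemma shows that ambiguity is compatible with any prescribed accuracies, at the scale $\Phi(s)$.

**Lemma 2.** *Let $K=3\cdot10^4$. For every profile $s$ there is a random vector $z$ that is always ambiguous, has $\max_i|z_i-\frac12|\le2m$, and satisfies*

$$\mathbb E[zz^T]\preceq\frac{K}{\Phi(s)}\,\mathrm{diag}(s).$$

The idea is as follows. Suppose the response is $0$ and many experts predict $1$. To keep their errors uncorrelated, we let each occasionally predict a large negative value. Such values would reveal the response unless their mirror images were also present. The mirror images are themselves large errors, and must be balanced in turn.

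We balance two of them at a time by a single new value, always choosing the two smallest, as in Huffman's (1952) algorithm. The process terminates, and the $j$-th merge from the end involves errors of size $O(m/j)$. This is exactly what Eq. (2) allows. The construction is reminiscent of the fact that Cauchy variables can be coupled to have different constant averages (Puccetti et al., 2019).

To pass from one sample to $n$, we use a rare-event argument in the tradition of Bahadur and Savage (1956). For a law $P$ of $(g,h)$ and $0<p\le1$, let $P_p$ equal $(g,h)/\sqrt p$ with probability $p$, and $0$ otherwise. It has the same first and second moments as $P$.

**Lemma 3.** *Given a procedure $\hat g$, define the pointwise rule $\phi_p(f)=\sqrt p\,\hat g(f/\sqrt p,0,\dots,0)$. Then for every $P$,*

$$\mathcal E(\hat g,P_p)\ge(1-p)^{n-1}\mathcal E(\phi_p,P).$$

Two further consequences follow. The first shows that unbounded predictions are not needed when the experts are sufficiently accurate. The second shows that learned linear weights can be much worse than Winsorizing.

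**Corollary 1.** *Restrict $\mathcal P(s,V)$ to problems whose responses and predictions lie in $[-B,B]$. For $n\le B^2/(6T_0)$, the minimax excess risk is still at least $(c/e)\min\{V,\Phi(s)\}$.*

**Corollary 2.** *Let $\hat g=\hat w_0+\sum_i\hat w_if_i(x_1)$, with coefficients computed from the other $n-1$ columns, as when U-PCR is applied to a new instance. Its worst-case excess risk over $\mathcal P(s,V)$ is at least $(1/V+m^2/T_0)^{-1}$.*

As $V\to\infty$, the last bound tends to the risk of the ensemble mean.

### 4.3 The Price of Robustness

The best $k$ in Eq. (2) depends on the profile, and such dependence cannot be avoided. Let $s^{(b)}$ consist of $j$ entries equal to $b\ge1$ and $m-j$ entries equal to $1$. A procedure *tolerates $j$ poor experts* if its excess risk is bounded over $\bigcup_{b\ge1}\mathcal P(s^{(b)},V)$.

**Theorem 2.** *Let $1\le j<m/2$, $n\ge1$ and $V\ge\Gamma_j$, where*

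$$\Gamma_j=\frac1m\left(1+\sqrt{\frac{j(m-1)}{m-j}}\right)^2.$$

*Among procedures that tolerate $j$ poor experts, the smallest worst-case excess risk over $\mathcal P(\mathbf 1,V)$ is exactly $\Gamma_j$. It is attained by clipping the ensemble mean to the interval between the $(j+1)$-th smallest and $(j+1)$-th largest predictions.*

In particular $\Gamma_1=4/m$, four times the risk of the mean. Also, $R_n\le V$ for every profile, so a procedure within a fixed factor of $R_n$ for all profiles tolerates $q-1$ poor experts. For $m\ge3$ and $V\ge\Gamma_{q-1}$, that factor is therefore at least $m\Gamma_{q-1}\ge m/2$.

Jain et al. (2022) showed that a robust mean estimator cannot adapt to both an unknown variance and an unknown corruption level. Theorem 2 is an exact counterpart for uncorrelated experts.

## 5 EXAMPLES

We evaluate Theorem 1 on three profiles, taking $V\ge\Phi(s)$.

**A few poor experts.** For $s^{(b)}$ with $1\le j\le m/6$,

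$$R_n\asymp\frac{m+j\min\{b,m\}}{m^2}.$$

For the upper bound, use Eq. (3) for $\lambda_1$ and $\lambda_{2j+1}$. For the lower bound, Eq. (3) gives $k^2\lambda_k\ge km/2$ for all $k$, and $k^2\lambda_k\ge jb/2$ when $2k-1\le j$.

When $b\gg m$, three levels separate. The population covariance gives $\tau\asymp1/m$, and the best finite-sample guarantee is of order $j/m$. For large $V$, learned linear weights cannot guarantee better than order $jb/m^2$.

**Smoothly varying accuracies.** Let $s_i=(m/i)^2$. Half the experts have excess risk at most $4$, and $\tau\le3/m$. Yet Eq. (3) gives $\lambda_k\ge s_{2k-1}$, so $\Phi\ge1/4$. No procedure guarantees a vanishing excess risk, however large $m$ and $n$ are.

**Half the experts nearly perfect.** Let $m\ge12$ be even. Keep $s_i=(m/i)^2$ for $i\le m/2$, and set the other entries to $m^{-3}$. For $\lambda\le4$,

$$N(\lambda)\le\frac m2-\frac{\lambda m}{48}+\frac1{2\lambda m^2}.$$

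Hence $\lambda_q\le48/m$, and the median has excess risk $O(1/m)$. In contrast, $T_j\ge m^2(m-2j)/((j+1)(m+2))$. The bounds $\kappa T_j/(m-j)$ supplied by robust aggregation are thus at least a constant for all $1\le j<m/2$, as is the risk of the mean.

## 6 SUMMARY AND DISCUSSION

For experts with uncorrelated deviations, we determined the minimax excess risk for every accuracy profile, up to absolute constants. The same quantity describes the best pointwise rule and, in the absence of tail assumptions, the best use of any finite unlabeled sample. The gap between $\Phi(s)$ and $\tau(s)$ is the gain promised by inverse-variance weighting, and second moments alone cannot guarantee it.

Two questions remain open. Under a boundedness or kurtosis assumption, one would like the minimax risk for all $n$; Corollary 1 covers only an initial range for bounded problems. Also, the deviations in our construction are uncorrelated but dependent. We do not know whether Eq. (2) still describes the best pointwise rule for mutually independent, possibly asymmetric, deviations.

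## References

Allouah, Y., Farhadkhani, S., Guerraoui, R., Gupta, N., Pinot, R., and Stephan, J. (2023). Fixing by mixing: A recipe for optimal Byzantine ML under heterogeneity. In *AISTATS*.

Bahadur, R. R. and Savage, L. J. (1956). The nonexistence of certain statistical procedures in nonparametric problems. *Annals of Mathematical Statistics*, 27.

Chierichetti, F., Dasgupta, A., Kumar, R., and Lattanzi, S. (2014). Learning entangled single-sample Gaussians. In *SODA*.

Compton, S. and Valiant, G. (2024). Near-optimal mean estimation with unknown, heteroskedastic variances. In *STOC*.

Devroye, L., Lattanzi, S., Lugosi, G., and Zhivotovskiy, N. (2020). On mean estimation for heteroscedastic random variables. *arXiv:2010.11537*.

Dror, O., Nadler, B., Bilal, E., and Kluger, Y. (2017). Unsupervised ensemble regression. *arXiv:1703.02965*.

Gray, J. E. and Allan, D. W. (1974). A method for estimating the frequency stability of an individual oscillator. In *28th Annual Symposium on Frequency Control*.

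Han, Y., Shetty, A., and Shkrob, J. (2026). An empirical Bayes perspective on heteroskedastic mean estimation. *arXiv:2603.13499*.

Hawkins, D. M. (1971). On the bounds of the range of order statistics. *Journal of the American Statistical Association*, 66.

Huffman, D. A. (1952). A method for the construction of minimum-redundancy codes. *Proceedings of the IRE*, 40.

Jain, A., Orlitsky, A., and Ravindrakumar, V. (2022). Robust estimation algorithms don't need to know the corruption level. *arXiv:2202.05453*.

Lugosi, G. and Mendelson, S. (2021). Robust multivariate mean estimation: The optimality of trimmed mean. *Annals of Statistics*, 49.

Marshall, A. W., Olkin, I., and Arnold, B. C. (2011). *Inequalities: Theory of Majorization and Its Applications*. Springer, second edition.

Pensia, A., Jog, V., and Loh, P.-L. (2019). Estimating location parameters in entangled single-sample distributions. *arXiv:1907.03087*.

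Puccetti, G., Rigo, P., Wang, B., and Wang, R. (2019). Centers of probability measures without the mean. *Journal of Theoretical Probability*, 32.

Tenzer, Y., Dror, O., Nadler, B., Bilal, E., and Kluger, Y. (2022). Crowdsourcing regression: A spectral approach. In *AISTATS*.

Yuan, H. and Liang, Y. (2020). Learning entangled single-sample distributions via iterative trimming. In *AISTATS*.

## A Proofs

*Proof of Lemma 1.* By scaling, assume $\lambda_k=1$. Put $p_i=s_i/(1+s_i)$ and $v=\sum_ip_i(1-p_i)$. Then

$$\sum_ip_i=k-\tfrac12,\qquad\sum_ip_i^2=k-\tfrac12-v,\qquad\sum_i(1-p_i)^2s_i=v\le k.$$

Let $u_-$ and $u_+$ be the $k$-th smallest and $k$-th largest deviations. Set $U=\max\{u_+,0\}$ and $\delta^2=\mathbb E[U^2]$.

We first bound $\delta$ by a variant of the proof of Cantelli's inequality. If $U>0$, at least $k$ indices have $h_i\ge U$. Hence, in all cases,

$$kU^2\le\sum_i\big((1-p_i)h_i+p_iU\big)^2.$$

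Since $S\preceq\mathrm{diag}(s)$, the sum $\sum_ip_i(1-p_i)h_i$ has second moment at most $v$. Taking expectations and using the Cauchy–Schwarz inequality gives

$$k\delta^2\le v+2\sqrt v\,\delta+(k-\tfrac12-v)\delta^2.$$

As $2\sqrt v\le\sqrt2\,(v+\frac12)$, it follows that $\delta^2\le1+\sqrt2\,\delta$. Thus $\delta\le2$.

Let $\tilde h_i$ be $h_i$ clipped to $[u_-,u_+]$, so that $m(W_k-g)=\sum_i\tilde h_i$. Always $\tilde h_i\le U$. Moreover, $\tilde h_i\le h_i$ except for the at most $k-1$ indices with $h_i<u_-$, and for those $\tilde h_i\le h_i+|h_i|+U$. Combining these two bounds with weights $p_i$ and $1-p_i$,

$$\sum_i\tilde h_i\le2kU+\sum_i(1-p_i)h_i+\sqrt k\,\Big(\sum_i(1-p_i)^2h_i^2\Big)^{1/2}.$$

The right side has $L^2$ norm at most $4k+\sqrt v+\sqrt{kv}\le6k$. So the positive part of $W_k-g$ has second moment at most $36k^2/m^2$. Applying the same argument to $-h$ bounds the negative part. □

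The proof of Lemma 2 uses a classical fact on weak majorization (see Marshall et al., 2011), whose short proof we include.

**Lemma 4.** *Let $v,w\in\mathbb R^m$ be nonnegative, with $T_j(v)\le T_j(w)$ for $0\le j<m$. Then there is a random permutation $\pi$ with $\mathbb E[v_{\pi(i)}]\le w_i$ for all $i$.*

*Proof of Lemma 4.* Otherwise the convex hull of the permutations of $v$ is disjoint from $\{x:x\le w\}$. By separation, some $\theta\ge0$ has $\theta^Tv_\pi>\theta^Tw$ for every $\pi$. Choose $\pi$ to order $v$ oppositely to $\theta$. Each upper level set $A$ of $\theta$ then satisfies

$$\sum_{i\in A}v_{\pi(i)}=T_{m-|A|}(v)\le T_{m-|A|}(w)\le\sum_{i\in A}w_i.$$

Since $\theta$ is a nonnegative combination of the indicators of these sets, $\theta^Tv_\pi\le\theta^Tw$, a contradiction. □

*Proof of Lemma 2.* By scaling, assume $\Phi(s)=1$. Then $\lambda_k\ge m^2/k^2$ for all $k\le q$. In particular $\lambda_q\ge1$, and together with Eq. (3) we obtain

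$$N(1)\ge q-\tfrac12,\qquad\qquad T_j\ge\frac{m^2}{4(j+1)}\quad(2j+1\le q). \tag{4}$$

It suffices to find an ambiguous random vector $z$ with $\max_i|z_i-\frac12|\le2m$, and a nonnegative vector $v$, such that

$$\mathbb E[zz^T]\preceq\mathrm{diag}(v),\qquad\qquad T_j(v)\le KT_j\quad(0\le j<m). \tag{5}$$

Indeed, we may then permute $z$ independently according to Lemma 4 with $w=Ks$.

**Step (i): Rounding the profile.** Let $b_1$ be the number of entries $s_i\ge\frac12$, and put

$$H=\sum_{i\le b_1}\frac1{s_i},\qquad A=\sum_{i>b_1}s_i,\qquad b_2=\lfloor2A+\tfrac12\rfloor.$$

Since $2A\le m-b_1$, we have $b_1+b_2\le m$. Define the nonincreasing vector $\sigma$ by keeping the first $b_1$ entries of $s$, setting the next $b_2$ entries to $\frac12$, and setting the rest to $0$. We claim that

$$T_j(\sigma)\le2T_j\quad\text{for all }j. \tag{6}$$

This is trivial for $j\ge b_1+b_2$. For $j=b_1+t$ with $0\le t<b_2$,

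$$T_j\ge A-\frac t2\ge\frac{b_2-t-\frac12}{2}\ge\frac{b_2-t}4=\frac{T_j(\sigma)}2.$$

For $j<b_1$ it follows from the case $j=b_1$ by adding the common entries.

Next, $1+s_i\le3s_i$ for $i\le b_1$, so Eq. (4) gives $q-\frac12\le b_1-H/3+A$. Therefore

$$\omega:=b_1+b_2-q\ge\lfloor H/3+A\rfloor\ge0.$$

The vector $\sigma$ has exactly $q+\omega$ nonzero entries, each at least $\frac12$, and

$$\sum_{i\le q+\omega}\frac1{\sigma_i}=H+2b_2\le H+4A+1\le4\omega+5. \tag{7}$$

Let $r=\lfloor m/2\rfloor$. If $\omega=0$, let $z$ consist of $r$ ones, then one entry $\frac12$ if $m$ is odd, and then $r$ zeros. This vector is ambiguous. By the Cauchy–Schwarz inequality and Eq. (7), $zz^T\preceq5\,\mathrm{diag}(\sigma)$. Thus Eq. (5) holds with $v=5\sigma$. From now on assume $\omega\ge1$.

**Step (ii): The construction.** Put

$$d=\lceil\omega/2\rceil,\qquad M=3d-2,\qquad\ell=r-d+1.$$

Since $2d-1\le\omega\le r$, we have $\ell\ge d$ and $\ell\ge(r+1)/2\ge m/4$. Divide the coordinates, in order, into:

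- $M$ *balancing* coordinates;
- a set $I$ of $\ell$ *bulk* coordinates;
- if $m$ is odd, one coordinate with value $\frac12$;
- $\ell-d$ coordinates with value $0$.

The first three groups contain $q+2d-1\le q+\omega$ coordinates, so $\sigma_i\ge\frac12$ on all of them. The four groups together contain $m$ coordinates.

For $i\in I$, independently let $y_i=32\sigma_i$ with probability $1/(32\sigma_i)$, and $y_i=0$ otherwise. Set $z_i=1-y_i$. These coordinates are independent and centered, with variances at most $32\sigma_i$.

Let $G$ be the event that at most $d$ of the $y_i$ are nonzero and $\sum_Iy_i\le4\ell$. By Eq. (7), the expected number of nonzero $y_i$ is at most $(8d+5)/32$. Also $\mathbb E\sum_Iy_i=\ell$. Markov's inequality bounds each of the two failure probabilities by $\frac14$, so $\Pr(G)\ge\frac12$. We condition on $G$ from now on. Since conditioning at most doubles the expectation of a square,

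$$\mathbb E[z_Iz_I^T]\preceq64\,\mathrm{diag}(\sigma_I). \tag{8}$$

Place the $d$ largest of the $y_i$ in a pool. The other $\ell-d$ are zero, and we identify them with the last $\ell-d$ coordinates of $z$. For $j=d,d-1,\dots,2$, when the pool holds $j$ numbers, do the following:

1. Remove the two smallest numbers, $\alpha$ and $\beta$.
2. Assign $\alpha$, $\beta$ and $-\alpha-\beta$ to coordinates $3j-4,\,3j-3,\,3j-2$, in a fresh uniformly random order.
3. Add $1+\alpha+\beta$ to the pool.

Assign the last number in the pool to $z_1$.

Every number that enters the pool is eventually assigned to exactly one coordinate. Apart from the possible entry $\frac12$, the entries of $z$ therefore split into the pairs $\{1-y_i,\ y_i\}$ and $\{-\alpha-\beta,\ 1+\alpha+\beta\}$. Each pair sums to $1$, so $z$ is ambiguous.

The pool is nonnegative, and its total never exceeds $4\ell+d-1\le4r\le2m$. Thus $\max_i|z_i-\frac12|\le2m$ and $0\le z_1\le2m$. At stage $j$ we also have $\alpha+\beta\le4m/j$.

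**Step (iii): Second moments.** Given $(y_i)_{i\in I}$, the triples are independent and centered. They are thus uncorrelated with each other and with $z_I$. The conditional second-moment matrix of the triple at stage $j$ is

$$\frac{\alpha^2+\beta^2+(\alpha+\beta)^2}{2}\Big(I_3-\tfrac13\mathbf 1\mathbf 1^T\Big)\preceq\frac{16m^2}{j^2}I_3. \tag{9}$$

Split $z$ into three parts: the coordinate $z_1$, the possible entry $\frac12$, and the rest. The square of a sum of three numbers is at most three times the sum of their squares. A coordinate $i$ assigned at stage $j$ has $j\ge(i+2)/3$. Hence Eqs. (8) and (9) give $\mathbb E[zz^T]\preceq\mathrm{diag}(v)$ with

$$v_i=\frac{432\,m^2}{(i+2)^2}\quad(i\le M),\qquad\qquad v_i=192\,\sigma_i\quad(i>M).$$

By Eq. (6),

$$T_j(v)\le\sum_{i>j}v_i\le\frac{432\,m^2}{j+2}\,\mathbb 1\{j<M\}+384\,T_j.$$

It remains to bound the first term for $j<M$. If $2j+1\le q$, Eq. (4) gives $m^2/(j+2)\le4T_j$. Otherwise $j\ge m/4$, so $m^2/(j+2)\le4m$, while

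$$T_j\ge\tfrac12T_j(\sigma)\ge\tfrac12\sum_{i\in I}\sigma_i\ge\frac\ell4\ge\frac m{16}.$$

In both cases $m^2/(j+2)\le64\,T_j$. Since $432\cdot64+384\le K$, Eq. (5) holds. □

*Proof of Lemma 3.* With probability $p(1-p)^{n-1}$, the first sample is a rescaled draw from $P$ and all other samples come from the zero component. This event contributes

$$p(1-p)^{n-1}\,\mathbb E_P\Big[\big(\hat g(f/\sqrt p,0,\dots,0)-g/\sqrt p\big)^2\Big]=(1-p)^{n-1}\mathcal E(\phi_p,P)$$

to the excess risk. □

*Proof of Theorem 1.* The upper bound follows from Lemma 1 and from the rule $\hat g=0$. Clearly $R_n\le R_1$. Since $P\mapsto P_p$ preserves $\mathcal P(s,V)$, Lemma 3 gives $R_n\ge(1-p)^{n-1}R_1$. Letting $p\to0$ yields equality. The same reasoning applies to the subclass in the statement, so it remains to prove the lower bound for $n=1$.

Take $z$ from Lemma 2, an independent uniform sign $\xi$, and $t=(\min\{V,\Phi(s)\}/K)^{1/2}$. Let $Q_0$ be the law of

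$$g=-\xi t/2,\qquad h=\xi tz,\qquad\text{so that}\qquad f=\xi t\,(z-\tfrac12\mathbf 1).$$

It is centered. Its second-moment matrix $\Sigma_0$ is bounded by twice its block-diagonal part, with blocks $g$ and $h$. Thus $\Sigma_0\preceq2D$, where $D=\mathrm{diag}(V,s_1,\dots,s_m)$.

Let $Q_1$ be any centered law with covariance $2D-\Sigma_0$, and put $P=\frac12(Q_0+Q_1)$. Then $P$ has covariance $D$. With $Y=g$, this law and all its relabelings belong to $\mathcal P(s,V)$ and have $g_2=V$ and $a=0$.

Relabel the experts uniformly at random. Under $Q_0$, the observed vector is then a uniformly random arrangement of the multiset $\{\xi t(z_i-\frac12)\}_i$. Since $z$ is ambiguous, this multiset does not depend on $\xi$. The observation is therefore independent of $g=\pm t/2$, and every rule has mean squared error at least $t^2/4$ on this component. Its risk averaged over the relabelings of $P$ is at least $t^2/8$. This proves the bound with $c=1/(8K)$. □

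*Proof of Corollary 1.* Repeat the last construction with $V$ replaced by $\min\{V,\Phi(s)\}$. By Eq. (3), $\Phi(s)\le2T_0/m^2\le T_0/2$. Thus $\Sigma_1=2D-\Sigma_0$ has trace at most $3T_0$.

Choose $Q_1$ as follows. Pick a vector from an orthonormal eigenbasis of $\Sigma_1$ with probability proportional to its eigenvalue, and multiply it by $\pm\sqrt{\mathrm{Tr}\,\Sigma_1}$ with a uniform sign. This law has covariance $\Sigma_1$, and under it $|g|$ and $|f_i|$ are at most $\sqrt{6T_0}$. Under $Q_0$ they are at most $2mt\le\sqrt{8T_0/K}$.

With $p=1/n$, responses and predictions under $P_p$ are therefore bounded by $\sqrt{6nT_0}\le B$. Now apply Lemma 3 to the relabelings of $P$, and use $(1-1/n)^{n-1}\ge1/e$. □

*Proof of Corollary 2.* Here $\phi_p(f)=\sqrt p\,w_0+w^Tf$ for fixed $w_0$ and $w$. Take a centered law with covariance $\mathrm{diag}(V,s)$, and put $u=\sum_iw_i$. Averaged over relabelings, the excess risk of $\phi_p$ is at least

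$$V(1-u)^2+\frac{T_0}m\|w\|^2\ge V(1-u)^2+\frac{T_0}{m^2}u^2\ge\Big(\frac1V+\frac{m^2}{T_0}\Big)^{-1}.$$

Apply Lemma 3 and let $p\to0$. □

*Proof of Theorem 2.* Let $\hat g$ tolerate $j$ poor experts, and put $\psi(f)=\hat g(f,0,\dots,0)$. Fix $t\ge1$ and a set $J$ of $j$ experts, with indicator vector $\mathbf 1_J$.

Let $g=0$, and let $h$ be an equal mixture of three laws: the point $0$, the uniform law on $\pm t\mathbf 1_J$, and a centered Gaussian. Choose the Gaussian so that $S$ is diagonal, with entries $jt^2$ on $J$ and $1$ elsewhere. This is possible because $\mathbf 1_J\mathbf 1_J^T\preceq j\,\mathrm{diag}(\mathbf 1_J)$. For either sign, the risk of $\hat g$ on this problem is at least $\frac16\,3^{1-n}\,\psi(\pm t\mathbf 1_J)^2$. Tolerance thus yields a constant $C_0$ with

$$|\psi(\pm t\mathbf 1_J)|\le C_0\quad\text{for all }t\ge1\text{ and all }J\text{ of size }j.$$

Now let $J$ be uniformly random, and put

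$$\nu=\frac{j(m-j)}{m(m-1)},\qquad\mu=\frac jm+\sqrt{\frac\nu m}.$$

The vector $\mathbf 1_J$ has mean $(j/m)\mathbf 1$ and covariance $\nu(I-\mathbf 1\mathbf 1^T/m)$. So $\mathbf 1_J-\mu\mathbf 1$ has second-moment matrix $\nu I$. Also $\mu^2/\nu=\Gamma_j$.

For large $t$, let $p=1/(\nu t^2)$. With probability $p$ set $f=\xi t\mathbf 1_J$ and $g=\xi t\mu$, where $\xi$ is a uniform sign. Otherwise set $f=0$ and $g=0$. Then $S=I$ and $g_2=\Gamma_j\le V$, so this problem is in $\mathcal P(\mathbf 1,V)$. The risk of $\hat g$ on it is at least $p(1-p)^{n-1}(t\mu-C_0)^2$, which tends to $\Gamma_j$ as $t\to\infty$.

For the upper bound, let $\phi$ be the clipped mean in the statement. It lies between the smallest and largest predictions of any $m-j$ experts. On $\mathcal P(s^{(b)},V)$ its excess risk is therefore at most $m-j$, so it tolerates $j$ poor experts.

Let $\bar f$ be the ensemble mean and $Z=\frac1m\sum_i(f_i-\bar f)^2$. We use the following classical bound on order statistics (Hawkins, 1971). If $\phi=\bar f-\delta$ with $\delta>0$, then $m-j$ of the centered predictions are at most $-\delta$, and the other $j$ sum to at least $(m-j)\delta$. Hence

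$$mZ\ge(m-j)\delta^2+\frac{(m-j)^2\delta^2}{j}=\frac{m(m-j)}{j}\,\delta^2.$$

The case $\phi>\bar f$ is symmetric, so $(\phi-\bar f)^2\le jZ/(m-j)$. When $S=I$, we have $\mathbb E[Z]=(m-1)/m$ and $\mathbb E[(\bar f-g)^2]=1/m$. The triangle inequality in $L^2$ now gives $\mathbb E[(\phi-g)^2]\le\Gamma_j$. □
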